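# Combinatorial Extrapolation under General Coverage: A Complete Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of labels with $\mathbb E[z\mid x,y]=\langle f(x),g(y)\rangle$ on combinations of $x$-groups and $y$-groups that never occur in training. Simchowitz, Gupta and Zhang solved a $2\times2$ case under gradual spectral decay and left general coverage open. We treat every finite pattern of blocks, under any list of covariance comparisons between unions of groups.

We give a certificate criterion that is necessary and sufficient when the comparison constant $\kappa$ is arbitrary. Whenever all blocks are identified under polynomial decay, convex post-processing makes the test risk linear in the training risk, with no spectral assumption.

Two phenomena appear that have no $2\times 2$ counterpart. First, gradual decay is strictly harder than low rank. An explicit $6\times7$ pattern is identified at every finite rank, but has a threshold of order $\log\kappa$ in the decay exponent. Second, whether extrapolation is possible is undecidable. No algorithm can even distinguish patterns whose test risk is at most $21\kappa^3$ times the training risk from patterns that fail at finite rank.

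## 1 Introduction

A predictor trained on some combinations of two features is often asked about others, such as a known treatment in a new subpopulation. Simchowitz, Gupta and Zhang [SGZ23] formalized this as *bilinear combinatorial extrapolation*. In their model, rows $x$ and columns $y$ each fall into two groups, and training covers three of the four blocks. The feature covariance of the second group is at most $\kappa$ times that of the first. They proved that the fourth block can be learned under any summable polynomial spectral decay. Earlier work on missing-not-at-random (MNAR) matrix completion had needed low rank or a spectral gap. They closed by asking what happens under more general coverage.

**General coverage & unions of groups.** With many groups, it is rarely plausible that each one exhibits every feature. The natural assumption is that certain *unions* do. A hospital's patients may be representative although none of its age brackets is. The span conditions on anchor rows and columns in causal matrix completion [ADSS23] are of this kind.

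We therefore allow any pattern of covered blocks, together with any list of covariance comparisons between unions of groups. We call this a *design*. We ask which designs permit extrapolation, at what rate, and whether gradual decay is always as good as low rank. Appendix B reviews earlier work.

**Our contributions.**

- **A complete criterion** (Theorem 1, Corollary 3.1). We define certificates, which are finite linear-algebraic objects. A certified block is recovered by a convex program. An uncertified block is not identified, for any polynomial decay exponent, once $\kappa$ is enlarged by an explicit factor. If all blocks are certified, extrapolation proceeds at the in-distribution rate.
- **A threshold in the spectral decay** (Theorem 2). One small design is identified at every finite rank and under exponential decay. Under decay $i^{-(1+\gamma)}$, it has a threshold at $\gamma=\Theta(\log\kappa)$. At rank $r$, it amplifies errors by $r^{\Theta(\log\kappa)}$. Thus the conclusion of [SGZ23] that any decay exponent suffices fails for general coverage.
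- **Undecidability** (Theorem 3). No algorithm determines whether a design permits extrapolation. This holds for fixed or arbitrary $\kappa$, and for finite rank or polynomial decay. In particular, no computable condition on cuts, flows or spectra characterizes general coverage.

### 1.1 Missing blocks and entangled strategies

The last result rests on an observation that may be useful elsewhere. Split a population with identity covariance into $n$ equally likely strata, with covariances $\Sigma_1,\dots,\Sigma_n$. The operators $\Sigma_i/n$ are positive and sum to the identity, so they form a quantum measurement. Split the columns likewise, with covariances $\Gamma_j$. For a bilinear discrepancy $\Psi$,

$$
\mathbb E_{x\sim i,\;y\sim j}\,\langle f(x),\Psi g(y)\rangle^2=\langle\Psi,(\Sigma_i\otimes\Gamma_j)\Psi\rangle .
$$

Up to normalization, this is the probability of the outcome $(i,j)$ in the entangled state $\Psi$. Regard each stratification as a question and each covered block as a losing pair of answers. A discrepancy that training cannot see is then a perfect entangled strategy. Appendix C makes this precise when the features are unknown.

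### 1.2 Overview of proof techniques and notation

A covariance comparison says that the rows of one group are bounded linear combinations of the rows of others. Applying comparisons repeatedly unfolds each group into a tree. A certificate is a linear identity on the product of a row tree and a column tree.

If no certificate exists, duality gives an array that respects all such identities and vanishes on the covered blocks. We split it into a row part and a column part. Random masks then turn these parts into two valid models (Section 4).

The threshold design forces any invisible discrepancy to contain two copies of itself. This is impossible at finite rank, but possible when the singular values decay slowly.

**Notation.** Hilbert spaces are real and separable. We write $X^*$ for the adjoint, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Hilbert–Schmidt norms. The distance in $\|\cdot\|_F$ from $X$ to the operators of rank at most $r$ is $\tau_r(X)$. We use *Douglas's lemma* [Dou66]: if $X^*X\preceq\sum_iY_i^*Y_i$, then $X=\sum_iK_iY_i$ for some operators with $\|K_i\|_{\rm op}\le1$.

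## 2 Problem Formulation

**Definition 2.1 (Design).** A design consists of finite nonempty sets $\mathsf A,\mathsf B$ of row and column groups, a set $\Omega\subseteq\mathsf A\times\mathsf B$ of *covered* blocks, and a finite list of *rules* $S\triangleleft S'$. In a row rule, $S$ and $S'$ are nonempty subsets of $\mathsf A$. In a column rule, they are nonempty subsets of $\mathsf B$. The *size* of the design is

$$N=2+|\mathsf A|+|\mathsf B|+\sum_{\text{rules}}(|S|+|S'|)\ge 4 .$$

Each row group $a$ carries a distribution $\mu_a$ on a space $\mathcal X$, and each column group $b$ a distribution $\nu_b$ on $\mathcal Y$. These are arbitrary and known to the learner. Appendix F replaces them by unlabeled samples.

**Assumption 2.1 (Bilinear Representation).** The regression function is $h(x,y)=\langle f(x),g(y)\rangle$. The embeddings $f,g$ take values in a Hilbert space $\mathcal H$ and are square integrable on every group.

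We call $(f,g)$, or $h$, a *model*. Put $\Sigma_a=\mathbb E_{\mu_a}[ff^*]$ and $\Gamma_b=\mathbb E_{\nu_b}[gg^*]$. Let $\Sigma_S$ and $\Gamma_S$ be their averages over a set $S$ of groups.

**Assumption 2.2 (Change of Covariance).** For some $\kappa\ge1$, we have $\Sigma_S\preceq\kappa\Sigma_{S'}$ for every row rule and $\Gamma_S\preceq\kappa\Gamma_{S'}$ for every column rule. We then call the model *$\kappa$-admissible*.

**Spectral assumptions.** A model has *rank at most $r$* if $\dim\mathcal H\le r$. It has *$\gamma$-decay* if the $i$-th eigenvalue of every $\Sigma_a$ and every $\Gamma_b$ is $O(i^{-(1+\gamma)})$. We assume neither unless we say so.

**Errors and identifiability.** Define $F_a:\mathcal H\to L^2(\mu_a)$ by $F_aw=\langle f(\cdot),w\rangle$, and define $G_b$ likewise. Then $F_a^*F_a=\Sigma_a$. The restriction of $h$ to block $(a,b)$ is the kernel of $H_{ab}=F_aG_b^*$, and its $L^2(\mu_a\otimes\nu_b)$ norm is $\|H_{ab}\|_F$. For any function given blockwise, set

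$$
\|h\|_\Omega=\max_{(a,b)\in\Omega}\|H_{ab}\|_F,\qquad \|h\|_{\rm all}=\max_{a,b}\|H_{ab}\|_F .
$$

**Definition 2.2 (Ambiguity and Transfer).** A *$\kappa$-ambiguous pair* consists of two $\kappa$-admissible models, on the same group distributions, with $\|h-h'\|_\Omega=0<\|h-h'\|_{\rm all}$. The *transfer constant* $\Lambda_r(\kappa)\in[0,\infty]$ is the least $\Lambda$ such that

$$\|h-h'\|_{\rm all}\le\Lambda\|h-h'\|_\Omega$$

for all group distributions and all $\kappa$-admissible $h,h'$ of rank at most $r$. We allow $r=\infty$.

No amount of data from the covered blocks separates an ambiguous pair.

### 2.1 Specialization to MNAR matrix completion

When the groups are finite sets, a model is a block matrix observed on $\Omega$. A rule holds for some $\kappa$ exactly when the factors indexed by $S$ lie in the span of those indexed by $S'$.

The design of [SGZ23] has $\mathsf A=\mathsf B=\{1,2\}$, leaves only $(2,2)$ uncovered, and has the rule $\{2\}\triangleleft\{1\}$ on each side. Their decay assumption concerns the singular values of $H_{11}$. Our $\gamma$-decay gives the same rate on every block, since $\sigma_{2i-1}(H_{ab})\le\sigma_i(F_a)\sigma_i(G_b)$.

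## 3 Algorithms and Main Results

### 3.1 A complete criterion for bilinear combinatorial extrapolation

Fix an uncovered block $(s,t)$ and put $\omega=\sqrt{N\kappa}\ge2$.

**Definition 3.1 (Words and Relations).** The set $\mathcal U$ of *row words* is defined recursively. It contains the word $s$, of length $0$ and type $s$. If $\rho=(S\triangleleft S')$ is a row rule and $u$ has type in $S$, then for each $a\in S'$ there is a word $u\rho a$, of length $|u|+1$ and type $a$. The associated *row relation* is

$$k_{u,\rho}=e_u-\sum_{a\in S'}e_{u\rho a}.$$

Let $K$ be the linear span of the row relations. Define the column words $\mathcal V$, starting from $t$, and the span $L$ of the column relations in the same way.

There are at most $N^\ell$ words of length $\ell$ on each side. A pair $(u,v)$ is *covered* if its pair of types is. As a subscript of $\mu$, $F$, $G$ or a block, a word stands for its type.

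**Definition 3.2 (Certificate).** A certificate for $(s,t)$ is a matrix $C\in\operatorname{span}\{kl^\top:k\in K,\ l\in L\}$ with $C(s,t)=1$. Its *cost* and *leak* are

$$
\operatorname{cost}(C)=\sum_{(u,v)\text{ covered}}|C(u,v)|\,\omega^{|u|+|v|},\qquad
\operatorname{leak}(C)=\sum_{\substack{(u,v)\text{ uncovered}\\ (u,v)\ne(s,t)}}|C(u,v)|\,\omega^{|u|+|v|}.
$$

The block is *certified at $\kappa$* if it has certificates of arbitrarily small leak.

Minimizing the leak over words of bounded length is a linear program that involves no data. As an example, suppose $\rho=(\{s\}\triangleleft S)$ and $\rho'=(\{t\}\triangleleft T)$ are rules, with $s\notin S$ and $t\notin T$. If every other block of $(S\cup\{s\})\times(T\cup\{t\})$ is covered, the outer product of the two root relations has zero leak. This includes the design of [SGZ23].

> **Algorithm 1 (Certified Extrapolation).**
>
> 1. **Input:** a predictor $\hat h$, a certificate for each block to be predicted, and a number of rounds $T$.
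> 2. **Initialization.** Let $\hat H_{ab}$ be the block of $\hat h$ if $(a,b)\in\Omega$, and $0$ otherwise.
> 3. **Balancing.** For each $(s,t)$, with certificate $C$, choose $Z_u:L^2(\mu_u)\to L^2(\mu_s)$ to minimize
> $$J(Z)=\sum_{v\ne t}\omega^{|v|}\Big\|\sum_uC(u,v)Z_u\hat H_{uv}\Big\|_F\quad\text{subject to}\quad Z_s=I,\ \ \|Z_u\|_{\rm op}\le\omega^{|u|}.$$
> 4. **Update.** Simultaneously replace each $\hat H_{st}$ by $\tilde H_{st}=-\sum_{u\ne s}C(u,t)Z_u\hat H_{ut}$.
> 5. Perform steps 3–4 a total of $T$ times and return the blocks as $\tilde h$.

Step 3 is a convex program in finitely many operators. Its minimum exists by compactness and lower semicontinuity in the weak operator topology. The input $\hat h$ need not be bilinear.

**Theorem 1 (Main Dichotomy).** Fix a design and $\kappa\ge1$. In (a) and (b), $h$ is any $\kappa$-admissible model and $\hat h$ is any predictor that is square integrable on the covered blocks.

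**(a)** One round with a certificate $C$ for $(s,t)$ gives
$$\|\tilde H_{st}-H_{st}\|_F\le2\operatorname{cost}(C)\,\|\hat h-h\|_\Omega+2\operatorname{leak}(C)\,\|h\|_{\rm all}.$$

**(b)** Suppose every uncovered block has a certificate of leak at most $1/4$ and cost at most $c$. Then
$$\|\tilde h-h\|_{\rm all}\le(1+4c)\,\|\hat h-h\|_\Omega+2^{-T}\|h\|_{\rm all},$$
and $\Lambda_\infty(\kappa)\le1+4c$.

**(c)** Suppose $(s,t)$ is not certified at $\kappa$. Then for every $\gamma>0$ there is an $(18N^{6+\gamma}\kappa)$-ambiguous pair that differs on $(s,t)$. Both models have bounded embeddings and $\gamma$-decay.

**Corollary 3.1.** For every design and every $\gamma>0$, the following are equivalent.

1. For no $\kappa$ is there a $\kappa$-ambiguous pair with $\gamma$-decay.
2. Every uncovered block is certified at every $\kappa$.
3. $\Lambda_\infty(\kappa)<\infty$ for every $\kappa$.
4. $\Lambda_r(\kappa)=O(r^\gamma)$ as $r\to\infty$, for every $\kappa$.

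**Remark 3.1 (Risk bounds).** As in [SGZ23], suppose $\mu_a\otimes\nu_b\le\kappa_{\rm trn}\mathcal D_{\rm train}$ for covered blocks, and $\mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{a,b}\mu_a\otimes\nu_b$. Where blocks overlap, average their predictions with weights proportional to their densities. Jensen's inequality and part (b) give

$$
\mathbb E_{\mathcal D_{\rm test}}(\tilde h-h)^2\le2N^2\kappa_{\rm tst}\Big[(1+4c)^2\kappa_{\rm trn}\,\mathbb E_{\mathcal D_{\rm train}}(\hat h-h)^2+4^{-T}\|h\|_{\rm all}^2\Big].
$$

Every in-distribution guarantee for $\hat h$ therefore transfers at the same rate.

### 3.2 Gradual decay is harder than low rank

The remaining results use designs of one simple shape.

**Definition 3.3 (Framed Design).** Start with *inner* row and column groups, and a set of covered inner blocks. On each side, choose sets of inner groups called *anchors*, so that every inner group lies in an anchor. Add a row group $0$ and a column group $0$. Cover $(0,b)$ and $(a,0)$ for all inner $a,b$, and leave $(0,0)$ uncovered. For each anchor $S$, impose $S\triangleleft\{0\}$ and $\{0\}\triangleleft S$.

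Let $\mathfrak D_\star$ be the framed design below, where $\bullet$ marks a covered block.

| | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| **0** | | • | • | • | • | • | • |
| **1** | • | • | | | | | • |
| **2** | • | | • | | | | • |
| **3** | • | | | • | | | |
| **4** | • | | | | • | | |
| **5** | • | | | | | • | |

Its row anchors are $\{1,4\},\{2,4\},\{3,5\},\{1,2,3\}$. Its column anchors are $\{1,2\},\{3,4\},\{5,6\}$.

**Theorem 2 (Decay Threshold).** There is an absolute constant $c_0\geq 1$ such that $\mathfrak D_\star$ has the following properties.

**(a)** For all $\kappa\ge1$, all integers $r\ge1$ and all $\kappa$-admissible $h,h'$,
$$\|h-h'\|_{\rm all}\le(2r)^{c_0\log(2\kappa)}\Big(\|h-h'\|_\Omega+\tau_r(H_{00})+\tau_r(H'_{00})\Big).$$
In particular, there is no $\kappa$-ambiguous pair with $\gamma$-decay if $\gamma\ge c_0\log(2\kappa)$.

**(b)** If $0<\gamma\le\log_2(\kappa/c_0)$, there is a $\kappa$-ambiguous pair with bounded embeddings and $\gamma$-decay. Moreover, $\Lambda_r(\kappa)\ge r^\gamma$ for all large $r$.

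So powers of the rank and lower bounds on $\gamma$, like those in the single-stage guarantee of [SGZ23], are unavoidable for this design. The theorem also shows that the factor in Theorem 1(c) must be exponential in $\gamma$.

### 3.3 Extrapolation is undecidable

**Theorem 3 (Undecidability).**

**(a)** Fix an integer $\kappa\ge1$. From a Turing machine $M$, one can compute a framed design and the rational weights of a mixture $\mathcal D_{\rm train}$ of its covered blocks, with the following properties. Let $\mathcal D_{\rm test}=\mu_0\otimes\nu_0$.

- If $M$ does not halt, there is no $\kappa$-ambiguous pair. In fact, all $\kappa$-admissible $h,h'$ satisfy
$$\mathbb E_{\mathcal D_{\rm test}}(h-h')^2\le21\kappa^3\,\mathbb E_{\mathcal D_{\rm train}}(h-h')^2 .$$
- If $M$ halts, there is a $1$-ambiguous pair of finite rank that differs on $\mathcal D_{\rm test}$.

**(b)** It is undecidable whether a design satisfies the conditions of Corollary 3.1. It is also undecidable whether a design has, for some $\kappa$, a $\kappa$-ambiguous pair of finite rank.

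The proofs are reductions from $\mathsf{MIP}^*=\mathsf{RE}$ [JNVWY20] and from theorems of Slofstra [Slo19, Slo20].

**Remark 3.2.** The factor in Theorem 1(c) cannot be replaced by an integer $\kappa_1$ independent of the design, even for one $\gamma$. Otherwise, apply Theorem 3(a) with $\kappa_1$. By Theorem 1(b,c), $M$ would run forever exactly when every uncovered block has a certificate of leak below $1/4$ at $\kappa=1$. Enumerating rational certificates would then recognize the machines that never halt, which is impossible.

## 4 Proof of the Dichotomy – Theorem 1

### 4.1 From certificates to risk bounds

For a row rule $\rho=(S\triangleleft S')$ and $a\in S$, admissibility gives $\Sigma_a\preceq\omega^2\sum_{a'\in S'}\Sigma_{a'}$. By Douglas's lemma,

$$F_a=\sum_{a'\in S'}P_{a,\rho,a'}F_{a'},\qquad\|P_{a,\rho,a'}\|_{\rm op}\le\omega. \tag{4.1}$$

Set $P_s=I$, and $P_{u\rho a'}=P_uP_{a,\rho,a'}$ when $u$ has type $a$. Then $\|P_u\|_{\rm op}\le\omega^{|u|}$, and $\sum_uk(u)P_uF_u=0$ for every $k\in K$. Define $Q_v$ from the column rules in the same way. The columns of a certificate lie in $K$ and its rows lie in $L$. Therefore

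$$\sum_uC(u,v)P_uF_u=0\ \text{ for all }v,\qquad\sum_vC(u,v)Q_vG_v=0\ \text{ for all }u. \tag{4.2}$$

**Lemma 4.1 (One Round).** Suppose the errors $E_{ab}=\hat H_{ab}-H_{ab}$ have $\|\cdot\|_F$-norm at most $\epsilon$ on $\Omega$ and at most $\delta$ elsewhere. Then $\|\tilde H_{st}-H_{st}\|_F\le2\xi$, where $\xi=\operatorname{cost}(C)\epsilon+\operatorname{leak}(C)\delta$.

*Proof.* The operators $P_u$ are feasible. By the first identity in (4.2), only the errors contribute to $J(P)$. Hence the minimizer has $J(Z)\le J(P)\le\xi$.

The second identity gives $\sum_{u,v}C(u,v)Z_uH_{uv}Q_v^*=0$, whatever $Z$ is. The term indexed by $(s,t)$ is $H_{st}$. Substituting $H=\hat H-E$ in the other terms yields

$$
H_{st}-\tilde H_{st}=\sum_{(u,v)\ne(s,t)}C(u,v)Z_uE_{uv}Q_v^*-\sum_{v\ne t}\Big(\sum_uC(u,v)Z_u\hat H_{uv}\Big)Q_v^* .
$$

The two sums have norms at most $\xi$ and $J(Z)$. ∎

Initially we may take $\delta=\|h\|_{\rm all}$, which proves (a). Under the hypothesis of (b), the largest uncovered error satisfies $\delta_{j+1}\le2c\epsilon+\delta_j/2$. This proves the displayed bound in (b). Finally, run the algorithm on $\hat h=h'$ and apply that bound to both $h$ and $h'$. Letting $T\to\infty$ gives $\Lambda_\infty(\kappa)\le1+4c$.

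### 4.2 Duality and splitting

Suppose $(s,t)$ is not certified. Then for some $\lambda\in(0,1]$, we have $\lambda|C(s,t)|\le\operatorname{leak}(C)$ for all $C\in\operatorname{span}\{kl^\top\}$. The leak is a seminorm on all finitely supported matrices. By the Hahn–Banach theorem, $C\mapsto\lambda C(s,t)$ extends to a linear functional $\varphi$ on that space with $|\varphi|\le\operatorname{leak}$. Define

$$D(u,v)=\lambda\mathbf 1\{(u,v)=(s,t)\}-\varphi(e_ue_v^\top).$$

Then $D(s,t)=\lambda$, and $D$ vanishes on covered pairs. Also $|D(u,v)|\le\omega^{|u|+|v|}$, and $k^\top Dl=0$ for all $k\in K$ and $l\in L$.

**Lemma 4.2 (Splitting).** We can write $D=D_1-D_2$, where $k^\top D_1=0$ for $k\in K$, $D_2l=0$ for $l\in L$, and $|D_i(u,v)|\le4\omega^{|u|+|v|}$.

*Proof.* Define the rows of $D_2$ recursively by

$$D_2(s,\cdot)=0,\qquad D_2(u\rho a,\cdot)=\frac{D_2(u,\cdot)+k_{u,\rho}^\top D}{|S'|}\quad\text{for }\rho=(S\triangleleft S').$$

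Each $k_{u,\rho}^\top D$ annihilates $L$, so by induction every row of $D_2$ does. Also $k_{u,\rho}^\top D_2=-k_{u,\rho}^\top D$, so $K$ annihilates $D_1=D+D_2$.

Finally, $|D_2(u,v)|\le3\omega^{|u|+|v|}$ by induction. Indeed, with $\ell=|u|+|v|$, the recursion bounds the next entry by $3\omega^\ell+\omega^\ell+\omega^{\ell+1}\le3\omega^{\ell+1}$. ∎

### 4.3 From the splitting to two models

Put $W^2=2N\omega^2$ and $\theta=N^{-(2+\gamma)}$. Let $\bar D_i(u,v)=D_i(u,v)/(4W^{|u|+|v|})$. Every row and column of $\bar D_i$ has squared $\ell^2$ norm at most $\sum_\ell N^\ell(2N)^{-\ell}=2$. Write $\phi_u=\bar D_1(u,\cdot)$.

Let $p(u)\propto\theta^{|u|}$ be a probability distribution on $\mathcal U$. Under $\mu_a$, let $x=(a,u,u',\sigma)$, where $u,u'\sim p$ and the uniform sign $\sigma$ are independent. Let $\chi(x)$ indicate that $u$ has type $a$, and define

$$\phi(x)=\chi(x)\phi_u,\qquad\alpha(x)=\chi(x)e_u,\qquad m(x)=\sigma e_{u'} .$$

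Define $y=(b,v,v',\sigma')$ and $\chi'(y)$ symmetrically, with

$$\psi(y)=\chi'(y)\bar D_2(\cdot,v),\qquad\beta(y)=\chi'(y)e_v,\qquad m'(y)=\sigma'e_{v'} .$$

The features $\alpha,\beta$ need not obey the rules, so we hide them behind the masks $m,m'$. The two models take values in $\ell^2(\mathcal V)\oplus\ell^2(\mathcal U)$:

$$f=(\phi,\ m),\quad g=(m'+\beta,\ \psi),\qquad\qquad f'=(\phi,\ m+\alpha),\quad g'=(m',\ \psi).$$

All four embeddings are bounded, and

$$h-h'=\langle\phi,\beta\rangle-\langle\alpha,\psi\rangle=\chi(x)\chi'(y)\frac{D(u,v)}{4W^{|u|+|v|}} .$$

This vanishes on every covered block and is nonzero with positive probability on $(s,t)$. We check admissibility and decay for rows; columns are symmetric.

**Admissibility.** The covariance of $\phi$ on group $a$ is $\Phi_a=\sum_{u\text{ of type }a}p(u)\phi_u\phi_u^*$. Fix $\rho=(S\triangleleft S')$. For $u$ with type in $S$, Lemma 4.2 gives $\phi_u=W\sum_{a\in S'}\phi_{u\rho a}$. By Cauchy–Schwarz,

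$$p(u)\phi_u\phi_u^*\preceq\frac{W^2|S'|}{\theta}\sum_{a\in S'}p(u\rho a)\,\phi_{u\rho a}\phi_{u\rho a}^* .$$

The words $u\rho a$ are distinct. Summing over $u$ therefore gives $\Phi_S\preceq\kappa_0\Phi_{S'}$, with $\kappa_0=W^2N^2/\theta=2N^{6+\gamma}\kappa$.

Let $M=\operatorname{diag}(p)$. The covariance of $f$ on group $a$ is $\Phi_a\oplus M$, so $f$ obeys the rules with constant $\kappa_0$.

For $f'$, fix $w=(w_1,w_2)$ and put $X=\langle w_1,\Phi_aw_1\rangle^{1/2}$ and $Y=\langle w_2,Mw_2\rangle^{1/2}$. The sign $\sigma$ is independent, so

$$\mathbb E\langle f',w\rangle^2=\mathbb E\big(\langle\phi,w_1\rangle+\langle\alpha,w_2\rangle\big)^2+Y^2 .$$

Since $\mathbb E\langle\alpha,w_2\rangle^2\le Y^2$, this lies between $(X-Y)_+^2+Y^2$ and $(X+Y)^2+Y^2$. It is therefore within a factor $3$ of $X^2+Y^2$. So $f'$ obeys the rules with constant $9\kappa_0=18N^{6+\gamma}\kappa$.

**Decay.** The operator $\Phi_a\oplus M$ is a sum, over words $u$, of positive operators of rank at most $2$ and trace at most $3\theta^{|u|}$. Fewer than $N^\ell$ words are shorter than $\ell$. The other words contribute trace at most $3\sum_{j\ge\ell}(N\theta)^j\le6N^{-(1+\gamma)\ell}$. Hence the $2N^\ell$-th eigenvalue is at most $6N^{-(1+\gamma)\ell}$, which gives $\gamma$-decay. This completes the proof of Theorem 1. ∎

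### 4.4 Truncation, and the proof of Corollary 3.1

**Lemma 4.3 (Truncation).** A $\kappa$-admissible model with $\gamma$-decay is within $O(r^{-\gamma-1/2})$, in $\|\cdot\|_{\rm all}$, of a $\kappa$-admissible model of rank at most $r$. If there is a $\kappa$-ambiguous pair with $\gamma$-decay, then $\Lambda_r(\kappa)\ge c'r^{\gamma+1/2}$ for some $c'>0$ and all large $r$.

*Proof.* By Weyl's inequality, $\Xi=\sum_a\Sigma_a+\sum_b\Gamma_b$ has eigenvalues $O(i^{-1-\gamma})$. Project both embeddings onto its top $r$ eigenvectors, with projection $\Pi$. This preserves the rules, and

$$\|F_a(I-\Pi)G_b^*\|_F^2\le\lambda_{r+1}(\Xi)\sum_{i>r}\lambda_i(\Xi)=O(r^{-2\gamma-1}).$$

Truncating both members of an ambiguous pair gives the second claim. ∎

In Corollary 3.1, Theorem 1(c) gives $1\Rightarrow2$, and Theorem 1(b) gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Lemma 4.3 gives $4\Rightarrow1$.

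## 5 Conclusion

Every design either extrapolates at the in-distribution rate for every $\kappa$, or is unidentifiable under polynomial decay for some $\kappa$. Certificates describe the boundary, but no algorithm locates it. The undecidable designs are large and artificial. It would be useful to find broad classes of designs that have short certificates. It also remains to find an efficient estimator for designs such as $\mathfrak D_\star$ above their decay threshold.

## A Organization of the Appendix

Appendix B discusses related work. Appendix C proves two lemmas on framed designs. Appendices D and E use them to prove Theorems 2 and 3. Appendix F implements Algorithm 1 from unlabeled samples.

## B Detailed Related Work

**Missing blocks.** The closest work is [SGZ23], whose model we extend. Cai, Cai and Zhang [CCZ16] recover one missing block under a singular value gap. Overlapping submatrices, staggered panels and anchor sets are treated in [BY14, ZDK26], [YW24] and [ADSS23], respectively. These papers give sufficient conditions for recovering low-rank signals from particular kinds of pattern.

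**Arbitrary patterns.** Rigidity theory studies unique completion of generic matrices of a fixed rank [SC10, GJJV25]. Chatterjee [Cha20] characterizes asymptotic recovery of all bounded low-rank matrices. Chen, Xi and Yu [CXY24] obtain entrywise guarantees from network flows for additive and rank-one matrices. None of these treats unbounded rank under covariance comparisons.

**Origins of the techniques.** A certificate is analogous to a stress matrix [SC10] or a flow [CXY24], placed on the unfolded design. Algorithm 1 is an operator version of synthetic control [ADH10]. The use of column weights to analyze row weights parallels [AAHIW21].

The doubling in Theorem 2 goes back to Leavitt's rings with $R\cong R^2$ [Lea62]. Undecidability is known for other linear-algebraic problems in unbounded dimension, such as [KY22]. The passage between games, idempotents and group representations in Appendix E.2 adapts [CM14, CLS17, HMPS19].

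## C Framed Designs

Fix two $\kappa$-admissible models of a framed design, and put $\Delta_{ab}=H_{ab}-H'_{ab}$. Let $\Pi$ and $\Pi'$ project onto the closed ranges of $F_0$ and $G'_0$. Douglas's lemma gives, for inner $a$ and $b$, bounded operators with

$$F_a=P_aF_0,\quad P_a=P_a\Pi,\qquad\qquad G'_b=Q_bG'_0,\quad Q_b=Q_b\Pi' .$$

Note that $P_a$ comes from the first model and $Q_b$ from the second. Put $\Psi=\Pi\Delta_{00}\Pi'$.

**Lemma C.1 (Reduction to One Operator).** For every row anchor $S$, column anchor $T$ and inner block $(a,b)$,

$$\kappa^{-1}\Pi\preceq\operatorname*{avg}_{a\in S}P_a^*P_a\preceq\kappa\Pi,\qquad\kappa^{-1}\Pi'\preceq\operatorname*{avg}_{b\in T}Q_b^*Q_b\preceq\kappa\Pi', \tag{C.1}$$

$$\Delta_{ab}=P_a\Delta_{0b}+\Delta_{a0}Q_b^*-P_a\Psi Q_b^*, \tag{C.2}$$

$$\|\Delta_{00}\|_F^2\le\|\Psi\|_F^2+\kappa\operatorname*{avg}_{b\in T}\|\Delta_{0b}\|_F^2+\kappa\operatorname*{avg}_{a\in S}\|\Delta_{a0}\|_F^2 . \tag{C.3}$$

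Moreover, there are operators $R_a,R'_b$ of norm at most $\sqrt\kappa$, depending on the anchors, with

$$\Psi=\sum_{a\in S}R_aP_a\Psi=\sum_{b\in T}\Psi Q_b^*R'_b . \tag{C.4}$$

*Proof.* The rules give (C.1) on the ranges of $F_0$ and $G_0'$, and hence on their closures. Douglas's lemma, applied to the lower bounds, gives (C.4).

For (C.2), subtract the second of these identities from the first:

$$H_{ab}=P_a\Delta_{0b}+P_aH'_{00}Q_b^*,\qquad H'_{ab}=P_aH_{00}Q_b^*-\Delta_{a0}Q_b^* .$$

For (C.3), note that $(I-\Pi)H_{0b}=0$ for every $b$, including $b=0$. The rule $\{0\}\triangleleft T$ for $h'$ then gives

$$\|(I-\Pi)\Delta_{00}\|_F^2=\|(I-\Pi)H'_{00}\|_F^2\le\kappa\operatorname*{avg}_{b\in T}\|(I-\Pi)H'_{0b}\|_F^2\le\kappa\operatorname*{avg}_{b\in T}\|\Delta_{0b}\|_F^2 .$$

Symmetrically, $\|\Delta_{00}(I-\Pi')\|_F^2\le\kappa\operatorname{avg}_{a\in S}\|\Delta_{a0}\|_F^2$. Pythagoras' theorem finishes the proof. ∎

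**Lemma C.2 (Sign Flip).** Suppose a $\kappa$-admissible model, on disjoint groups, vanishes on every covered inner block and has $H_{00}\ne0$. Then it belongs to a $\kappa$-ambiguous pair whose members have the same covariances and differ on $(0,0)$.

*Proof.* Negate $f$ on row group $0$, and negate $g$ on all inner column groups. The covariances are unchanged, as are the blocks $(0,b)$ and $(a,0)$ for inner $a,b$. The inner blocks and block $(0,0)$ are negated. ∎

In the constructions below, each point carries its group label, so the groups are disjoint.

## D Proof of the Decay Threshold (Theorem 2)

### D.1 The upper bound

Let $\epsilon=\|h-h'\|_\Omega$. Call a number *tame* if it is at most $(2\kappa)^{O(1)}$, with an absolute exponent. By (C.1), the operators $P_a,Q_b$ have tame norms. By (C.2), $\|P_a\Psi Q_b^*\|_F$ is at most a tame multiple of $\epsilon$ on covered inner blocks.

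Write $Y\precsim Y'$ if $Y=UY'V+E$, where $U,V$ have tame operator norms and $\|E\|_F$ is at most a tame multiple of $\epsilon$. This relation is preserved by a bounded number of compositions and direct sums. Equation (C.4) gives two moves for a covered inner block $(a,b)$.

- If $\{b,b'\}$ is a column anchor, then $P_a\Psi\precsim P_a\Psi Q_{b'}^*\precsim\Psi Q_{b'}^*$.
- If $\{a,a'\}$ is a row anchor, then $\Psi Q_b^*\precsim P_{a'}\Psi Q_b^*\precsim P_{a'}\Psi$.

Let $X=\binom{P_1}{P_2}\Psi$. The first move applies to $X$ as a whole with $b=6$, since $(1,6)$ and $(2,6)$ are both covered. For $i=1,2$ we obtain

$$X\precsim\Psi Q_5^*\precsim P_3\Psi\precsim\Psi Q_4^*\precsim P_i\Psi\precsim P_i\Psi Q_{3-i}^* . \tag{D.1}$$

The five steps use the anchors $\{5,6\},\{3,5\},\{3,4\},\{i,4\},\{1,2\}$. The last four use the covered blocks $(5,5),(3,3),(4,4),(i,i)$. On the other hand,

$$X\begin{pmatrix}Q_2^*&Q_1^*\end{pmatrix}=\begin{pmatrix}P_1\Psi Q_2^*&P_1\Psi Q_1^*\\P_2\Psi Q_2^*&P_2\Psi Q_1^*\end{pmatrix},$$

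and the off-diagonal entries belong to covered blocks. Therefore

$$X\oplus X\precsim X .$$

The singular values of $X\oplus X$ are those of $X$, each repeated twice. So for a tame $A\ge2$ and every $n\ge0$,

$$\tau_n(X)\le\tau_{2n+1}(X\oplus X)\le A\,\tau_{2n+1}(X)+A\epsilon .$$

Iterating from $n=0$ gives $\|X\|_F\le A^j\big(\tau_{2^j-1}(X)+2\epsilon\big)$. Choose $j$ with $2r<2^j\le4r$, so that $A^j\le(2r)^{O(\log2\kappa)}$. Since $X=\binom{P_1}{P_2}(H_{00}-H'_{00})\Pi'$, the tail $\tau_{2r}(X)$ is at most a tame multiple of $\tau_r(H_{00})+\tau_r(H'_{00})$.

By (D.1), $P_3\Psi\precsim P_1\Psi$. The anchor $\{1,2,3\}$ and (C.4) then bound $\|\Psi\|_F$ by a tame multiple of $\|X\|_F+\epsilon$. Equations (C.2) and (C.3) extend this bound to every $\Delta_{ab}$, proving the inequality in (a).

Under $\gamma$-decay, the tails are $O(r^{-\gamma-1/2})$ by Lemma 4.3. Taking $\epsilon=0$ and $r\to\infty$ gives the rest of (a).

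### D.2 The ambiguous pair

Let $\{\mathbf i_n,\mathbf j_n,\mathbf k_n:n\ge1\}$ be orthonormal. To sample the feature of a group, draw $n$ with probability $p_n\propto n^{-(1+\gamma)}$. Then choose uniformly from that group's list.

| Group | Row list | Column list |
|---|---|---|
| 0 | $\mathbf i_n,\ \mathbf j_n,\ \mathbf k_n$ | $\mathbf i_n,\ \mathbf j_n,\ \mathbf k_n$ |
| 1 | $\mathbf i_n$ | $\mathbf j_n,\ \mathbf k_n$ |
| 2 | $\mathbf j_n$ | $\mathbf i_n,\ \mathbf k_n$ |
| 3 | $\mathbf k_n$ | $\mathbf i_n,\ \mathbf j_n$ |
| 4 | $\mathbf i_n+\mathbf k_n,\ \ \mathbf j_n+\mathbf k_n$ | $\mathbf i_n+\mathbf j_n-\mathbf k_n$ |
| 5 | $\mathbf i_n+\mathbf k_{2n-1},\ \ \mathbf j_n+\mathbf k_{2n}$ | $\mathbf i_n-\mathbf k_{2n-1},\ \ \mathbf j_n-\mathbf k_{2n}$ |
| 6 | (no such row group) | $\mathbf k_n$ |

On each of the seven covered inner blocks, every row vector is orthogonal to every column vector. Also $H_{00}\ne0$.

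To check the rules, fix a vector $w$ and give sequences the seminorm $\|\xi\|_w^2=\sum_np_n\langle\xi_n,w\rangle^2$. Let $\zeta=2^{(1+\gamma)/2}$. Since $p_n\le\zeta^2p_{2n}\le\zeta^2p_{2n-1}$, the even and odd subsequences of $\mathbf k$ have seminorm at most $\zeta\|\mathbf k\|_w$.

Let $m_0$ be the largest seminorm among $\mathbf i,\mathbf j,\mathbf k$. Let $m_S$ be the largest among the sequences listed for an anchor $S$. The triangle inequality gives $m_S\le3\zeta m_0$. It also gives $m_0\le3\zeta m_S$, in two cases.

- If $5\notin S$, each of $\mathbf i,\mathbf j,\mathbf k$ is a signed sum of at most three listed sequences.
- If $5\in S$, then $\mathbf k$ is listed. Each of $\mathbf i,\mathbf j$ differs from a listed sequence by the odd or even subsequence of $\mathbf k$.

The quadratic forms at $w$ of the covariances of group $0$ and of $S$ are within absolute constants of $m_0^2$ and $m_S^2$. The model is therefore $c_02^\gamma$-admissible. Every covariance is bounded by a multiple of $\Sigma_0$, so the model has $\gamma$-decay. Lemmas C.2 and 4.3 complete the proof. ∎

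## E Proof of Undecidability (Theorem 3)

### E.1 Fixed $\kappa$

A *nonlocal game* has a rational distribution $\pi$ on finitely many question pairs $(q,q')$, an answer set $[n]$, and a list of losing tuples $(q,i,q',j)$. A strategy consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and positive operators with $\sum_iA_{qi}=\sum_jB_{q'j}=I$. It answers $(i,j)$ with probability $\langle\psi,(A_{qi}\otimes B_{q'j})\psi\rangle$.

The *value* is the supremum of the winning probability. Allowing infinite-dimensional tensor factors does not change it: truncate the Schmidt decomposition of $\psi$ and compress the operators. We use two results.

- [JNVWY20]: From $M$ one can compute a game that has a perfect finite-dimensional strategy if $M$ halts, and value at most $1/2$ otherwise.
- [Yue16, Theorem 1]: If a game with $b$-bit answers has value $1-\varepsilon<1$, its $k$-fold parallel repetition has value $O(b\,\varepsilon^{-17}k^{-1/4}\log k)$, with a universal constant.

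Repetition preserves perfect strategies. We may therefore replace $1/2$ by $1/(2\kappa^4)$.

**The design.** On each side, the inner groups are the question–answer pairs, and the anchors are the sets $\{q\}\times[n]$. An inner block is covered if it is a losing tuple with $\pi(q,q')>0$. Let $\ell(a,b)$ indicate this.

Below, $\mathbb E$ averages over $a=(q,i)$ and $b=(q',j)$, with $(q,q')\sim\pi$ and $i,j$ independent and uniform. Set

$$\mathcal D_{\rm train}\propto\mathbb E\big[\mu_0\otimes\nu_b+\mu_a\otimes\nu_0+\ell(a,b)\,\mu_a\otimes\nu_b\big].$$

**If $M$ does not halt.** Take two $\kappa$-admissible models and put

$$\epsilon^2=\mathbb E\big[\|\Delta_{0b}\|_F^2+\|\Delta_{a0}\|_F^2+\ell(a,b)\|\Delta_{ab}\|_F^2\big]\le3\,\mathbb E_{\mathcal D_{\rm train}}(h-h')^2 .$$

Let $w_{ab}=\|P_a\Psi Q_b^*\|_F^2$. The lower bounds in (C.1) give $\mathbb E\,w_{ab}\ge\kappa^{-2}\|\Psi\|_F^2$. Equation (C.2) and the upper bounds in (C.1) give

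$$\mathbb E[\ell\,w_{ab}]\le3\,\mathbb E\big[\ell\|\Delta_{ab}\|_F^2+\|P_a\Delta_{0b}\|_F^2+\|\Delta_{a0}Q_b^*\|_F^2\big]\le3\kappa\epsilon^2 .$$

Now view $\Psi$ as a vector in $L^2(\mu_0)\otimes L^2(\nu_0)$, so that $w_{ab}=\langle\Psi,(P_a^*P_a\otimes Q_b^*Q_b)\Psi\rangle$. For each question, the operators $P_a^*P_a/(n\kappa)$ sum to at most $I$. The same holds for $Q_b^*Q_b/(n\kappa)$. Adding the deficits to the first answer gives a strategy, and can only raise the winning probability. Hence

$$\mathbb E[(1-\ell)w_{ab}]\le\kappa^2\cdot\frac1{2\kappa^4}\,\|\Psi\|_F^2 .$$

The three estimates together give $\|\Psi\|_F^2\le6\kappa^3\epsilon^2$. Averaging (C.3) over the questions gives $\|\Delta_{00}\|_F^2\le7\kappa^3\epsilon^2$, which proves the risk bound. If $\|h-h'\|_\Omega=0$, then $\Delta_{00}=0$, and (C.2) shows that all blocks agree.

**If $M$ halts.** Write the state of a perfect strategy as a matrix $\Theta\ne0$, and replace each $B_b$ by its transpose. Perfection says that $A_a^{1/2}\Theta B_b^{1/2}=0$ on covered inner blocks. Identifying $\mathbb C^d$ with $\mathbb R^{2d}$ preserves products and adjoints, so we may take all these matrices to be real.

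Let $\xi,\xi'$ be uniform sign vectors. Use the features $\Theta^*\xi$ and $\xi'$ on the groups $0$. On inner groups, use

$$f=\Theta^*(nA_a)^{1/2}\xi,\qquad g=(nB_b)^{1/2}\xi' .$$

Every anchor has exactly the covariance of group $0$, so this finite-rank model is $1$-admissible. It vanishes on the covered inner blocks, and $H_{00}\ne0$. Lemma C.2 proves (a). ∎

### E.2 Arbitrary $\kappa$

Consider equations $\sum_{k\in I_q}\xi_k=c_q$ over $\mathbb F_2$, where every $I_q$ is nonempty and every variable occurs. Their *solution group* $\mathcal G$ has generators $x_k$ and $J$, all squaring to $1$. The remaining relations say that $J$ is central, that variables in a common equation commute, and that $\prod_{k\in I_q}x_k=J^{c_q}$. Two questions about it are undecidable.

- Is $J\ne1$? See [Slo20, Corollary 3.3] and [CLS17].
- Is $J$ nontrivial in some finite-dimensional unitary representation? See [Slo19] and [CM14].

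By Mal'cev's theorem, finitely generated linear groups are residually finite. So if $J$ is nontrivial in any finite-dimensional representation, it is nontrivial in a finite quotient. The second question thus asks whether $J$ survives in a finite quotient.

**The design.** On each side, the inner groups are the pairs $(q,\sigma)$ with $\sigma\in\{\pm1\}^{I_q}$ and $\prod_k\sigma_k=(-1)^{c_q}$. The groups with a given $q$ form an anchor $S_q$. An inner block is covered if its two assignments disagree on a shared variable.

**An ambiguous pair gives a representation.** For an ambiguous pair, (C.2) and (C.3) show that $\Psi\ne0$, and that $P_a\Psi Q_b^*=0$ on covered inner blocks. Put $E_a=R_aP_a$ and $E'_b=Q_b^*R'_b$. Distinct members of $S_q$ disagree, so (C.4) gives

$$E_a\Psi=E_a\Psi E'_a=\Psi E'_a .$$

The range $V\ne\{0\}$ of $\Psi$ is therefore invariant under every $E_a$. If $a$ and $b$ disagree, then $E_aE_b\Psi=E_a\Psi E'_b=0$. On $V$, the operators $E_a$ with $a\in S_q$ thus sum to the identity and annihilate one another. In particular, they are idempotent.

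It follows that the operators $X_k^q=\sum_\sigma\sigma_kE_{q,\sigma}$, for $k\in I_q$, are commuting involutions of $V$ with product $(-1)^{c_q}I$. If $k\in I_q\cap I_{q'}$, then

$$X_k^qX_k^{q'}=\sum_{\sigma,\sigma'}E_{q,\sigma}E_{q',\sigma'}=I,$$

because the terms with $\sigma_k\ne\sigma'_k$ vanish. So $X_k^q$ does not depend on $q$. We obtain a representation of $\mathcal G$ with $J\mapsto-I$. It is finite-dimensional if the models have finite rank.

**If $J\ne1$, there is an ambiguous pair.** Let $\mathcal G$ act on $\ell^2(\mathcal G)$ by left translation. Work in the subspace where $J=-I$, which contains the nonzero vectors $\eta_w=e_w-e_{Jw}$ for $w\in\mathcal G$. On this subspace, the orthogonal projections

$$E_{q,\sigma}=\prod_{k\in I_q}\frac{I+\sigma_kx_k}{2}$$

sum to the identity over each anchor. Projections whose assignments disagree have orthogonal ranges.

Let $m\geq 2$ be the number of generators and $\theta=m^{-(2+\gamma)}$. Draw $w$ with probability $p(w)\propto\theta^{|w|}$, where $|w|$ is the word length. On both sides, use the feature $\eta_w$ in group $0$ and $E_a\eta_w$ in group $a$. This model vanishes on the covered inner blocks, and $H_{00}\ne0$.

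Since $\eta_w=\sum_{a\in S_q}E_a\eta_w$, we have $\Sigma_0\preceq|S_q|^2\Sigma_{S_q}$. Conversely, $E_a\eta_w$ is an average of vectors $\pm\eta_{w'w}$, over a fixed list of elements with $|w'|\le|I_q|$. Since $p(w)\le\theta^{-|I_q|}p(w'w)$, convexity gives $\Sigma_a\preceq\theta^{-|I_q|}\Sigma_0$. So the model is admissible for some $\kappa$. It has $\gamma$-decay by the word count used in Section 4.3.

Lemma C.2 now gives an ambiguous pair. If $J$ survives in a finite quotient, the same construction on that quotient has finite rank.

We have shown that an ambiguous pair with $\gamma$-decay exists exactly when $J\ne1$. One of finite rank exists exactly when $J$ survives in a finite quotient. This proves (b). ∎

## F Finitely Many Unlabeled Samples

**Proposition F.1.** In the setting of Theorem 1(b), suppose $\|f\|,\|g\|\le B$. Let $(x,y)\sim\mu_s\otimes\nu_t$ be a test point from a known block. Form a list of $m$ independent points for each group, with $x$ and $y$ placed at independent uniform positions in their lists. Run Algorithm 1 on the uniform distributions over list positions, with $\hat h$ independent of the lists. The returned entry satisfies

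$$\mathbb E\big(\tilde h(x,y)-h(x,y)\big)^2=O\big(\|\hat h-h\|_\Omega^2+B^4m^{-1/2}+B^44^{-T}\big).$$

The constant depends only on the design, $\kappa$ and the certificates. For fixed certificates, each balancing step is a semidefinite program of size polynomial in $m$.

*Proof.* Let $\eta$ be the largest operator-norm error of an empirical covariance. Bounding it by the Hilbert–Schmidt norm gives $\mathbb E\eta\le NB^2/\sqrt m$. For a row rule $S\triangleleft S'$ and $a\in S$, the empirical covariances satisfy

$$\hat\Sigma_a\preceq\omega^2\sum_{a'\in S'}\hat\Sigma_{a'}+(1+N\omega^2)\eta I .$$

The same holds for columns. By Douglas's lemma, (4.1) holds up to a remainder of operator norm $O(\sqrt\eta)$, and hence so does (4.2).

In Lemma 4.1, each remainder is multiplied by some $F_a$ or $G_b^*$, whose Hilbert–Schmidt norm is at most $B$. The bounds of that lemma and of Theorem 1(b) therefore gain an additive term $O(B\sqrt\eta)$.

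On the lists, the square of $\|\hat h-h\|_\Omega$ has expectation at most $N^2$ times its population value. Finally, the test point sits at a uniform position independent of the lists. Its expected squared error therefore equals the expected mean squared error of its block. ∎
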